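\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}[1]{{\mathbb{P}}\left[{#1}\right]}
\newcommand{\E}[1]{{\mathbb{E}}\left[{#1}\right]}
\newcommand{\EA}[1]{{\mathbb{E}}_A\left[{#1}\right]}
\newcommand{\ind}[1]{{\bf 1}_{#1}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Bundling Correlated Customers: How Much Dependence a Group
  Discount Can Withstand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Mossel and Tamuz showed that a seller of digital goods strictly
  improves on individual monopoly prices by bundling two customers who
  can share costs, provided that their valuations are independent.
  They conjectured that independence is not needed. We settle this
  question for differentiable marginals with densities bounded above
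  and below, and copulas with continuous positive densities. We
  characterize the copulas for which the theorem holds for all such
  marginals. For each of the others there are marginals under which
  no menu, even a randomized one, beats individual prices.

  Two sharp thresholds follow. If the odds ratios between each
  valuation and the rest are at most $\kappa$, then bundling $k\ge2$
  customers is guaranteed to help if and only if $\kappa\le k$. In a
  sufficiently large market, pairing customers at random is guaranteed
  to help if and only if $\kappa\le 3+2\sqrt2$.
\end{abstract}

\section{Introduction}

\subsection{Bundling customers}
A seller has an unlimited supply of a product, and each customer wants
one copy. Facing a single customer, the seller can do no better than
to post a price~\cite{myerson}. Mossel and Tamuz~\cite{mt} proposed
to offer, in addition, a joint price to a group. They assumed that the
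group is \emph{group rational}, meaning that it takes the offer
whenever some division of the bill benefits every member.

Their main theorem~\cite[Theorem~3.1]{mt} says that for two customers
with independent valuations and well behaved densities, such an offer
strictly raises the seller's expected profit. In a footnote to their
model they conjecture that their results extend to correlated
valuations. This case matters, since people who trust each other
enough to split a bill tend to have similar tastes and incomes. We
determine when the main theorem extends and when it does not. We do
not treat their second theorem, on the limit of large bundles.

\subsection{Bundling items}
A group rational set of customers acts like one buyer with additive
values for several items, so the closest earlier work is on product
bundling. Schmalensee~\cite{schmalensee} studied Gaussian values.
Long~\cite{long} and McAfee, McMillan and Whinston~\cite{mmw} gave a
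first order test for a small bundle discount to be profitable, which
independent values always pass; see also Armstrong~\cite{armstrong}.
Chen and Riordan~\cite{cr} expressed the test through the copula, and
showed that it is passed under negative dependence and under
sufficiently limited positive dependence.

These conditions are sufficient for bundling to help. The test can
fail under positive dependence, but its failure leaves open whether a
large change of prices, or a lottery, would help instead. Separate
selling is known to be optimal in some other settings.
Carroll~\cite{carroll} starts from given marginals and constructs a
joint distribution that makes it optimal. For regular marginals in
Myerson's sense this distribution is comonotone, and so has no
density. Mikami~\cite{mikami} treats independent values with finite
support.

\subsection{Results}
The results below hold under the smoothness conditions of
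Section~\ref{sec:smooth}, which include the independent model
of~\cite{mt}. The main step is a global converse to the first order
test. We start from a copula and a point at which the test is exactly
neutral for every subgroup. We then construct marginals for which
individual prices are optimal among \emph{all} menus. For two
customers this yields a necessary and sufficient condition on the
copula for the theorem of~\cite{mt} to hold.

We next measure dependence by the largest odds ratio $\kappa$ between
one valuation and the rest. Bundling $k$ customers always helps if
$\kappa\le k$; the theorem of~\cite{mt} is the case $\kappa=1$, $k=2$.
For every $\kappa>k$ there is a smooth, positive, exchangeable density
for which no menu helps. Thus the conjecture is false in general, and
stays false if pairs are replaced by groups of any fixed size.

A seller with many customers is in a better position. Although a given
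pair may be useless once $\kappa>2$, a random pair from a large market
is profitable up to $\kappa=3+2\sqrt2\approx5.83$. Beyond this value
all pairs may be useless at once. Finally, some kinds of dependence
are harmless at any strength. We show this for a common shock with
increasing hazard rate, which covers Gaussian copulas with any
correlation in $(0,1)$.

The first order test (Lemma~\ref{lem:test}) is due to the authors
cited above, and we reprove it for completeness. Certifying optimality
by a vector field is the duality method of~\cite{ddt,gk,hh}, which we
combine with Myerson's ironing~\cite{myerson}. Bounds on dependence
similar to ours are used for approximation guarantees by Cai and
Oikonomou~\cite{co}. The common shock argument adapts the fact that
adding an independent variable with increasing hazard rate preserves
the hazard rate order~\cite[Section~1.B]{ss}. To our knowledge the
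converse, the characterizations and the two thresholds are new.

\section{Model}
Consider a group $[k]=\{1,\ldots,k\}$ of customers. Customer $i$ has
valuation $V_i\in[0,M]$, with marginal distribution function $F_i$ and
density $f_i$. Items cost nothing to produce, and the seller knows the
joint distribution of the valuations.

The quantile $Q_i=1-F_i(V_i)$ is uniform on $[0,1]$. We call the joint
distribution function $C$ of $(Q_1,\ldots,Q_k)$ the \emph{copula}, and
denote its density by $c$. For nonempty $S\subseteq[k]$ and
$t\in[0,1]^k$ let
\begin{align*}
  C_S(t)&=\P{Q_i\le t_i\text{ for all }i\in S},\\
  \Delta_S(t)&=\sum_{i\in S}t_i\,\partial_iC_S(t)-C_S(t),
\end{align*}
and write $\Delta=\Delta_{[k]}$. Note that $\Delta_S\equiv0$ when
$|S|=1$.

\subsection{Sales strategies}
\subsubsection{Individual prices}
Let $p_i$ be any maximizer of the profit function $p(1-F_i(p))$, and
let $q_i=1-F_i(p_i)$ be the probability of a sale. Under the
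conditions below, $0<p_i<M$, $0<q_i<1$ and
\begin{align}
  \label{eq:foc}
  p_if_i(p_i)=q_i.
\end{align}
The best profit from individual prices is $u^s=\sum_ip_iq_i$.

\subsubsection{Bundling customers}
The seller posts individual prices $a_1,\ldots,a_k$, and a price $b$
for serving the whole group. The group takes the bundle if $b$ can be
split so that each customer $i$ pays at most $\min(V_i,a_i)$.
Otherwise each customer decides alone. Equivalently, the bundle is
bought when
\begin{align}
  \label{eq:buy}
  \sum_iV_i-b\ge\sum_i(V_i-a_i)^+.
\end{align}
We write $u^b$ for the supremum of the expected profit over these
prices.

\subsubsection{Arbitrary menus}
By Eq.~\eqref{eq:buy}, the group chooses the option with the largest
total surplus. We may therefore offer it any menu of priced lotteries.
Formally, a menu consists of a measurable allocation
$x\colon[0,M]^k\to[0,1]^k$ and a payment $m$ such that, for all $v$
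and $v'$,
\begin{align*}
  W(v):=x(v)\cdot v-m(v)\ge\max\{0,\;x(v')\cdot v-m(v')\}.
\end{align*}
Then $W$ is convex and $x(v)$ is a subgradient at $v$. Hence, as
functions of $v_i$ alone, $x_i$ is nondecreasing and $W$ is Lipschitz,
with derivative $x_i$ almost everywhere. Let $u^*$ be the supremum of
$\E{m(V)}$ over menus, so that
\begin{align*}
  u^s\le u^b\le u^*.
\end{align*}
When a market is divided into groups we assume, as in~\cite{mt}, that
each group gets its own offer, which does not depend on what other
groups do.

\section{Results}
\subsection{Smoothness and dependence conditions}
\label{sec:smooth}
Fix $M>0$. We use the following three conditions.
\begin{enumerate}
\item A marginal $F_i$ is \emph{admissible} if it is non-atomic and
  differentiable on $[0,M]$, with $\delta<f_i<1/\delta$ there for some
  $\delta>0$. This is the assumption of~\cite[Section~2]{mt}.
\item A copula is \emph{regular} if $c$ is continuous and positive on
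  $[0,1]^k$. With admissible marginals, the joint density of the
  valuations is then also bounded above and away from zero.
\item A regular copula is \emph{$\kappa$-dependent} if for every $i$,
  writing the $i$th coordinate first,
  \begin{align}
    \label{eq:odds}
    c(s,y)\,c(s',y')\le\kappa\,c(s,y')\,c(s',y)
  \end{align}
  for all $s,s'\in[0,1]$ and $y,y'\in[0,1]^{k-1}$.
\end{enumerate}
Independence is the case $\kappa=1$. Marginal densities cancel from
Eq.~\eqref{eq:odds}, so it can equally be imposed on the joint density
of the valuations. Integrating out coordinates shows that it passes to
subgroups.

\subsection{Theorem statements}
The first theorem identifies the copulas for which pair bundling
always helps.
\begin{theorem}
  \label{thm:pairs}
  For two customers with a regular copula $C$, the following are
  equivalent.
  \begin{enumerate}
  \item[(a)] $t_1\partial_1C(t)+t_2\partial_2C(t)>C(t)$ for all
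    $t\in(0,1)^2$.
  \item[(b)] $u^b>u^s$ for all admissible marginals.
  \item[(c)] $u^*>u^s$ for all admissible marginals.
  \end{enumerate}
\end{theorem}
For independent customers, (a) reads $2t_1t_2>t_1t_2$. The implication
from (a) to (b) is the known test. The converse comes from the next
theorem. Call $q\in(0,1)^k$ \emph{balanced} if $\Delta_S(q)=0$ for
every nonempty $S\subseteq[k]$.

\begin{theorem}
  \label{thm:balanced}
  Let $C$ be a regular copula for $k\ge2$ customers. There exist
  admissible marginals with $u^*=u^s$ if and only if $C$ has a
  balanced point.

  Given a balanced point $q$, the marginals can be chosen with
  continuous densities, with strictly concave profit functions, and
  with $F_i=F_j$ whenever $q_i=q_j$. If $c$ is Lipschitz they can also
  be chosen $C^\infty$ on $[0,M]$.
\end{theorem}

The group size needed to overcome a given amount of dependence is
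determined exactly.
\begin{theorem}
  \label{thm:groups}
  Let $k\ge2$ and $\kappa\ge1$.
  \begin{enumerate}
  \item If $\kappa\le k$, then $u^b>u^s$ for every group of $k$
    customers with admissible marginals and a $\kappa$-dependent
    copula.
  \item If $\kappa>k$, then there is a positive, exchangeable,
    $C^\infty$ density on $[0,M]^k$, with a $\kappa$-dependent copula,
    for which $u^*=u^s$.
  \end{enumerate}
\end{theorem}

In a large market, pairs withstand more dependence.
\begin{theorem}
  \label{thm:market}
  Let $\kappa^*=3+2\sqrt2$.
  \begin{enumerate}
  \item Consider $n$ customers with admissible marginals and a
    $\kappa$-dependent copula, where $\kappa\le\kappa^*$. Suppose that
    $q_i\ge\rho>0$ for all $i$, and that
    \begin{align*}
      n>n_0:=1+128/\rho^3.
    \end{align*}
    Form $\lfloor n/2\rfloor$ pairs uniformly at random, keep the
    prices $p_i$, and offer each pair $\{i,j\}$ the bundle at
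    $p_i+p_j-d$. For all small enough $d>0$ the expected profit
    exceeds $\sum_ip_iq_i$. Moreover, all but at most $n_0$ customers
    can be divided into pairs that each have $u^b>u^s$.
  \item If $\kappa>\kappa^*$, then there is an admissible marginal $F$
    with the following property. For every $n\ge2$ there are $n$
    exchangeable customers with marginal $F$ and a $\kappa$-dependent
    copula, such that every pair of them has $u^*=u^s$.
  \end{enumerate}
\end{theorem}
Comparison with the price $M/2$ gives
$Mq_i\ge p_iq_i\ge\delta M^2/4$. So one may take $\rho=\delta M/4$,
and then $n_0$ depends only on $\delta M$.

The last theorem does not need the copula to be regular.
\begin{theorem}
  \label{thm:shock}
  Let $\Theta,\xi_1,\xi_2$ be independent real random variables with
  everywhere positive densities. Assume that $\Theta$ has a bounded
  continuous density and a nondecreasing hazard rate. If $V_i$ is a
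  strictly increasing function of $\Theta+\xi_i$ with an admissible
  marginal, for $i=1,2$, then $u^b>u^s$.
\end{theorem}
Taking $\Theta,\xi_1,\xi_2$ normal gives every Gaussian copula with
correlation in $(0,1)$.

\section{Proofs}
We begin with the first order test of~\cite{long,mmw,cr}.
\begin{lemma}
  \label{lem:test}
  Let the marginals be admissible, let $q$ be the vector of sale
  probabilities at the optimal prices $p_i$, and assume that $C_S$ has
  partial derivatives at $q$. Offering the customers in $S$ a bundle
  at $\sum_{i\in S}p_i-d$, alongside the prices $p_i$, changes the
  expected profit by at least $d\,\Delta_S(q)+o(d)$ as $d\downarrow0$.
  If the copula is regular and $\Delta_S(q)\ne0$, then $u^*>u^s$.
\end{lemma}
\begin{proof}
  Let $d<\min_ip_i$. The bundle is bought when
  $\sum_{i\in S}(p_i-V_i)^+\le d$. If $V_i\ge p_i$ for all $i\in S$,
  which has probability $C_S(q)$, then the seller loses $d$. On every
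  other sale of the bundle the seller gains. In particular, it gains
  $p_i-d$ when $p_i-d\le V_i<p_i$ and $V_j\ge p_j$ for all
  $j\in S\setminus\{i\}$. These events are disjoint, and have
  probabilities $d\,f_i(p_i)\,\partial_iC_S(q)+o(d)$.
  Eq.~\eqref{eq:foc} now gives the first claim, and also the second
  when $\Delta_S(q)>0$.

  If $\Delta_S(q)<0$, keep the prices $p_i$ and add a surcharge $d$
  whenever all of $S$ is served. Apart from ties, which have
  probability zero, there are three cases. If $V_i<p_i$ for some
  $i\in S$, nothing changes. If $V_i>p_i+d$ for all $i\in S$, the
  seller gains $d$. Otherwise the group gives up the item of one
  customer $i\in S$ with $p_i\le V_i\le p_i+d$, and the seller loses
  $p_i$. The expected change is at least
  \begin{align*}
    d\,C_S(q)-d\sum_{i\in S}p_if_i(p_i)\,\partial_iC_S(q)+o(d)
    =-d\,\Delta_S(q)+o(d).
  \end{align*}
  This is positive for small $d$.
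\end{proof}

For the converse we first build a vector field from the copula alone.
The marginals will be fitted to it afterwards. A point $q$ divides the
cube into the boxes
\begin{align*}
  B_S=\{t\in[0,1]^k:\ t_i\le q_i\text{ if and only if }i\in S\},
  \qquad S\subseteq[k].
\end{align*}

\begin{lemma}
  \label{lem:field}
  Let $q$ be a balanced point of a regular copula. There are a
  constant $L$ and bounded measurable functions
  $\lambda_1,\ldots,\lambda_k$ on $[0,1]^k$ such that $\lambda_i$ is
  $L$-Lipschitz in $t_i$, and:
  \begin{enumerate}
  \item[(i)] $\sum_i\partial_i\lambda_i=c$ almost everywhere.
  \item[(ii)] $\lambda_i=0$ where $t_i=0$, and $\lambda_i=q_ic$ where
    $t_i=q_i$.
  \item[(iii)] On the face $t_i=1$, the function $\lambda_i$ is
    nonnegative and vanishes outside $B_\emptyset$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We construct $\lambda$ as a sum $\lambda^0+\lambda^1+\lambda^2$. Let
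  $\tau_i$ be the function that is linear on $[0,q_i]$ and on
  $[q_i,1]$, with $\tau_i(0)=\tau_i(1)=0$ and $\tau_i(q_i)=1$. Put
  \begin{align*}
    \lambda_i^0(t)=q_i\,c(q_i,t_{-i})\,\tau_i(t_i),
    \qquad e^0=c-\sum_i\partial_i\lambda_i^0.
  \end{align*}
  Consider the set $\{t:t_j\le q_j\text{ for all }j\in S\}$, which is
  the union of the boxes $B_T$ with $T\supseteq S$. The integral of
  $\partial_i\lambda^0_i$ over it is $q_i\partial_iC_S(q)$ if
  $i\in S$, and zero otherwise. Therefore
  \begin{align*}
    \sum_{T\supseteq S}\int_{B_T}e^0=
    \begin{cases}
      -\Delta_S(q)=0&\text{if }S\ne\emptyset,\\
      1&\text{if }S=\emptyset.
    \end{cases}
  \end{align*}
  By downward induction on $|S|$, the integral of $e^0$ over $B_S$ is
  zero for $S\ne\emptyset$, and is one for $S=\emptyset$.

  Next let
  $\lambda^1_1(t)=(t_1-q_1)\ind{B_\emptyset}(t)/\mathrm{vol}(B_\emptyset)$,
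  and let $\lambda^1_i=0$ for $i>1$. Then
  $e=e^0-\ind{B_\emptyset}/\mathrm{vol}(B_\emptyset)$ is bounded and
  has mean zero on every box.

  Finally, work in one box. Let $e_i$ be the average of $e$ over the
  first $i$ coordinates within the box, so that $e_0=e$ and $e_k=0$.
  Define $\lambda^2_i$ by integrating $e_{i-1}-e_i$ in the $i$th
  coordinate, from the lower end of the box up to $t_i$. Since $e_i$
  is the average of $e_{i-1}$ in this coordinate, $\lambda_i^2$
  vanishes at both ends. The pieces from different boxes therefore
  join into a function that is $2\sup|e|$-Lipschitz in $t_i$ and
  vanishes where $t_i\in\{0,q_i,1\}$. Also
  $\sum_i\partial_i\lambda_i^2=e$ almost everywhere. The sum of the
  three fields satisfies (i)--(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
  If $u^*=u^s$, then the vector of sale probabilities is balanced, by
  Lemma~\ref{lem:test}. Conversely, let $q$ be balanced, take
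  $\lambda$ from Lemma~\ref{lem:field}, and set
  $\sigma_i=\lambda_i/c$. By (ii),
  \begin{align}
    \label{eq:modulus}
    |\sigma_i(t)-q_i|
    \le\frac{L|t_i-q_i|+|c(t)-c(q_i,t_{-i})|}{\min c}
    \le\omega(|t_i-q_i|)
  \end{align}
  for some continuous nondecreasing $\omega$ with $\omega(0)=0$. If
  $c$ is Lipschitz we take $\omega$ linear. Let $R$ be an upper bound
  for all the $|\sigma_i|$. Fix $\eta>0$ such that $q_i+\eta<1$ and
  $\omega(\eta)\le q_i/2$ for all $i$. Then fix $\eps>0$ so small
  that, for all $i$,
  \begin{align}
    \label{eq:eps}
    \eps\le\frac{q_i}{4}
    \qquad\text{and}\qquad
    \frac{q_i}{4}\bigl(e^{\eta/(2\eps)}-1\bigr)\min c\ge(1+R)\max c.
  \end{align}

  \medskip\noindent\emph{Step 1: the marginals.}
  Choose a continuous nonincreasing function $\ell_i$ on $[0,1]$,
  positive on $[0,1)$, such that
  \begin{align}
    \ell_i(s)&\ge q_i+\omega(q_i-s)&&\text{on }[0,q_i],\label{eq:l1}\\
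    \ell_i(s)&\le q_i-\omega(s-q_i)&&\text{on }[q_i,q_i+\eta],
      \label{eq:l2}\\
    \ell_i(s)&\le\eps&&\text{on }[q_i+\eta/2,1],\label{eq:l3}\\
    \ell_i(s)&=1-s&&\text{near }1.\label{eq:l4}
  \end{align}
  To do so, take equality in Eqs.~\eqref{eq:l1} and~\eqref{eq:l2} up
  to $q_i+\eta/4$. Use a smooth decreasing cutoff to pass from this
  function to the constant $\eps$ by $q_i+\eta/2$, and then decrease
  smoothly to meet $1-s$. If $\omega$ is linear, the result is
  $C^\infty$. Make the same choice for equal values of $q_i$. Define
  \begin{align*}
    P_i(s)=M\exp\left(-\int_0^s\frac{dr}{\ell_i(r)}\right),
    \qquad V_i=P_i(Q_i).
  \end{align*}
  By Eq.~\eqref{eq:l4}, $P_i$ is a positive multiple of $1-s$ near
  $1$. So $P_i$ extends to a $C^1$ bijection from $[0,1]$ to $[0,M]$,
  with $P_i'<0$ and $P_i=\ell_i|P_i'|$. Thus $F_i=1-P_i^{-1}$ is
  admissible, has a continuous density, and is $C^\infty$ if $\ell_i$
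  is. The derivative of $p(1-F_i(p))$ at $p=P_i(s)$ is $s-\ell_i(s)$,
  which increases strictly in $s$ and vanishes at $q_i$. Hence the
  profit function is strictly concave, with its maximum at
  $p_i=P_i(q_i)$.

  \medskip\noindent\emph{Step 2: a formula for the profit.}
  Take any menu, and regard $x$ and $W$ as functions of the quantiles
  $t$. Along each line in direction $i$, the function $x_i$ is
  nonincreasing, and $W$ is Lipschitz with derivative $x_iP_i'$ almost
  everywhere. Integrating by parts along these lines, and using (i)
  and (ii), we get
  \begin{align*}
    \int Wc=\sum_i\int W\,\partial_i\lambda_i
    =\sum_i\int_{\{t_i=1\}}W\lambda_i-\sum_i\int x_iP_i'\lambda_i.
  \end{align*}
  The payment is $\sum_ix_iP_i-W$, so
  \begin{align}
    \label{eq:profit}
    \E{m(V)}=\sum_i\int x_i\psi_i-\sum_i\int_{\{t_i=1\}}W\lambda_i,
  \end{align}
  where
  \begin{align*}
    \psi_i=P_ic+P_i'\lambda_i=c\,|P_i'|\,(\ell_i-\sigma_i).
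  \end{align*}

  \medskip\noindent\emph{Step 3: ironing.}
  Fix $i$ and $t_{-i}$. By Eqs.~\eqref{eq:modulus}, \eqref{eq:l1}
  and~\eqref{eq:l2}, we have $\psi_i\ge0$ on $[0,q_i]$ and
  $\psi_i\le0$ on $[q_i,q_i+\eta]$. Beyond $q_i+\eta$ the sign is not
  controlled, but we claim that
  \begin{align}
    \label{eq:iron}
    \int_{q_i}^{s}\psi_i\,dt_i\le0\qquad\text{for all }s\in[q_i,1].
  \end{align}
  Only $s>q_i+\eta$ needs an argument. On $[q_i+\eta/2,q_i+\eta]$ we
  have $\ell_i-\sigma_i\le\eps-q_i/2\le-q_i/4$. On $[q_i+\eta,1]$ we
  have $\ell_i-\sigma_i\le1+R$. The integral is therefore at most
  \begin{align*}
    -\frac{q_i}{4}\bigl(P_i(q_i+\eta/2)-P_i(q_i+\eta)\bigr)\min c
    +(1+R)\,P_i(q_i+\eta)\max c.
  \end{align*}
  Eq.~\eqref{eq:l3} gives
  $P_i(q_i+\eta/2)\ge e^{\eta/(2\eps)}P_i(q_i+\eta)$, and so the claim
  follows from Eq.~\eqref{eq:eps}.

  Since $x_i$ is nonincreasing, each nonempty set
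  $\{t_i\ge q_i:x_i>z\}$ is an interval starting at $q_i$. Applying
  Eq.~\eqref{eq:iron} to these intervals and integrating over
  $z\in[0,1]$ gives $\int_{q_i}^1x_i\psi_i\,dt_i\le0$. On $[0,q_i]$
  we have $x_i\psi_i\le\psi_i$. The boundary integrals in
  Eq.~\eqref{eq:profit} are nonnegative, by (iii) and $W\ge0$. Hence
  every menu satisfies
  \begin{align*}
    \E{m(V)}\le\sum_i\int_{\{t_i\le q_i\}}\psi_i.
  \end{align*}
  The individual prices $p_i$ have $x_i=\ind{t_i\le q_i}$, and $W=0$
  on $B_\emptyset$. By Eq.~\eqref{eq:profit} and (iii) they attain
  this bound. Thus $u^*=u^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
  Lemma~\ref{lem:test} shows that (a) implies (b), and (b) implies (c)
  because $u^*\ge u^b$. Suppose that (a) fails. The function $\Delta$
  is continuous on $[0,1]^2$, and $\Delta(1,1)=1$. It is thus positive
  at some point of $(0,1)^2$ and nonpositive at another, so it has a
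  zero in $(0,1)^2$. This zero is balanced, and (c) fails by
  Theorem~\ref{thm:balanced}.
\end{proof}

The examples for both thresholds come from one construction.
\begin{lemma}
  \label{lem:example}
  Let $Z$ be an exchangeable random vector with full support in
  $\{0,1\}^k$. Assume that the conditional odds of $Z_1=1$, given the
  other coordinates, vary by a factor of at most $\kappa$. Let $0<s<1$
  and
  \begin{align*}
    h_j=\E{\prod_{l=1}^j\bigl(s+(1-s)Z_l\bigr)}.
  \end{align*}
  Then there is an exchangeable $\kappa$-dependent copula with a
  $C^\infty$ density such that, whenever $|S|=j\ge1$,
  \begin{align}
    \label{eq:example}
    \Delta_S(h_1,\ldots,h_1)=\frac{j\,h_1\,(h_{j-1}-h_j)}{1-h_1}-h_j.
  \end{align}
  The copula of each pair depends only on $s$ and the law of
  $(Z_1,Z_2)$.
\end{lemma}
\begin{proof}
  Fix a $C^\infty$ probability density $\varphi$ on $[0,1]$, depending
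  only on $s$, that vanishes on $[s,1]$. Given $Z$, draw
  $T_1,\ldots,T_k$ independently, with $T_i$ uniform if $Z_i=0$ and of
  density $\varphi$ if $Z_i=1$. The density of $T$ is smooth, and it
  is positive because $\P{Z=0}>0$. Let $\Phi$ be the distribution
  function of $T_i$, and put $Q_i=\Phi(T_i)$. The resulting copula has
  a smooth positive density, and it suffices to check
  Eq.~\eqref{eq:odds} for the density of $T$.

  Given $T_{-i}=y$, the density of $T_i$ is proportional to
  $1+o(y)\varphi$, where $o(y)$ is a weighted average of the
  conditional odds of $Z_i=1$ given $Z_{-i}$. If $o(y)\ge o(y')$ then
  \begin{align*}
    1\le\frac{1+o(y)\varphi}{1+o(y')\varphi}\le\frac{o(y)}{o(y')}
    \le\kappa
  \end{align*}
  throughout $[0,1]$. This proves Eq.~\eqref{eq:odds}.

  We have $\P{T_l\le s\mid Z}=s+(1-s)Z_l$. So $\Phi(s)=h_1$, and
  $C_S=h_j$ at the point in question. Given $Z$, the density of $T_i$
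  at $s$ is
  \begin{align*}
    1-Z_i=\frac{1-\bigl(s+(1-s)Z_i\bigr)}{1-s}.
  \end{align*}
  Hence the distribution function of $(T_l)_{l\in S}$ has partial
  derivatives $(h_{j-1}-h_j)/(1-s)$ at $(s,\ldots,s)$, and
  $\Phi'(s)=(1-h_1)/(1-s)$. Dividing gives
  $\partial_iC_S=(h_{j-1}-h_j)/(1-h_1)$ for $i\in S$, and
  Eq.~\eqref{eq:example} follows.
\end{proof}

We also need a consequence of Eq.~\eqref{eq:odds}. Consider an event
determined by one of $Q_i$ and $Q_{-i}$, and let $\pi,\pi'$ be its
conditional probabilities given two values of the other. Integrating
Eq.~\eqref{eq:odds} over the event and its complement gives
$\pi(1-\pi')\le\kappa(1-\pi)\pi'$, that is,
\begin{align}
  \label{eq:cond}
  \pi\le\bigl(\kappa-(\kappa-1)\pi\bigr)\pi'.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
  For the first part we may take $\kappa=k$. Fix $i$, and let
  \begin{align*}
    \pi(s)=\P{Q_j\le q_j\text{ for all }j\ne i\mid Q_i=s}>0.
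  \end{align*}
  By Eq.~\eqref{eq:cond}, $\pi(s)<k\,\pi(q_i)$ for all $s$. Hence
  \begin{align*}
    C(q)=\int_0^{q_i}\pi(s)\,ds<k\,q_i\,\pi(q_i)=k\,q_i\,\partial_iC(q).
  \end{align*}
  Averaging over $i$ gives $\Delta(q)>0$, and Lemma~\ref{lem:test}
  gives $u^b>u^s$.

  For the second part we perturb a P\'olya urn. Choose $\beta$ so
  large that $k(\beta+k-1)/\beta<\kappa$, and let $\Theta$ have the
  $\mathrm{Beta}(1,\beta)$ distribution. For $z\in\{0,1\}^k$ with
  $|z|$ ones, set
  \begin{align*}
    \P{Z=z}=\E{\left(\frac{\Theta-s}{1-s}\right)^{|z|}
      \left(\frac{1-\Theta}{1-s}\right)^{k-|z|}}.
  \end{align*}
  These numbers sum to one. At $s=0$ they are positive, and the odds
  of $Z_1=1$ given $j$ other ones are $(j+1)/(\beta+k-1-j)$. These
  odds range from $1/(\beta+k-1)$ to $k/\beta$, so they vary by a
  factor smaller than $\kappa$. By continuity, for a small $s>0$ we
  have a probability distribution to which Lemma~\ref{lem:example}
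  applies.

  To compute $h_j$, sum over $z$ inside the expectation. Each of the
  first $j$ coordinates contributes the factor
  $\frac{\Theta-s}{1-s}+s\,\frac{1-\Theta}{1-s}=\Theta$, and each of
  the others contributes $1$. So
  \begin{align*}
    h_j=\E{\Theta^j}=\prod_{l=1}^j\frac{l}{l+\beta}.
  \end{align*}
  Thus $h_1/(1-h_1)=1/\beta$ and $h_{j-1}-h_j=\beta h_j/j$. By
  Eq.~\eqref{eq:example} the point $(h_1,\ldots,h_1)$ is balanced.
  Theorem~\ref{thm:balanced} now supplies identical, admissible,
  $C^\infty$ marginals with $u^*=u^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:market}]
  Call the ratio of the supremum to the infimum of a positive random
  variable its \emph{spread}. Let $K(r)=(r+1)^2/(4r)$. This function
  is convex and increasing on $[1,\infty)$, with $K(1)=1$ and
  $K(\kappa^*)=2$. If $0<w\le X\le rw$ then $(X-w)(rw-X)\ge0$, and we
  obtain Kantorovich's inequality in the form
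  \begin{align*}
    \E{X^2}\le(r+1)w\,\E{X}-rw^2\le K(r)\,\E{X}^2.
  \end{align*}
  By Cauchy--Schwarz, if $X$ and $X'$ have spreads at most $r$ and
  $r'$, then under any probability measure
  \begin{align}
    \label{eq:kant}
    \E{XX'}\le\sqrt{K(r)K(r')}\;\E{X}\,\E{X'}.
  \end{align}

  \medskip\noindent\emph{Part 1.}
  We may take $\kappa=\kappa^*$. We will show that, for every $i$,
  \begin{align}
    \label{eq:row}
    \sum_{j\ne i}
    \bigl(2q_i\,\partial_iC_{\{i,j\}}(q)-C_{\{i,j\}}(q)\bigr)>0.
  \end{align}
  Fix $i$, let $c_{-i}$ be the density of $Q_{-i}$, and define
  \begin{align*}
    A=\frac{c(q_i,Q_{-i})}{c_{-i}(Q_{-i})},\qquad
    G=\frac{\int_0^{q_i}c(s,Q_{-i})\,ds}{q_i\,c_{-i}(Q_{-i})},\qquad
    N=\sum_{j\ne i}\ind{Q_j\le q_j}.
  \end{align*}
  Here $A$ and $G$ are the likelihood ratios of $Q_{-i}$ given
  $Q_i=q_i$ and given $Q_i\le q_i$. So the left side of
  Eq.~\eqref{eq:row} equals $q_i\,\E{(2A-G)N}$. Both $A$ and $G$ have
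  mean one. Integrating Eq.~\eqref{eq:odds} in $s$ and $s'$ as needed
  shows that $A$, $G$ and $G/A$ all have spread at most $\kappa^*$.

  The count $N$ can vanish, so we replace it by a nearby variable of
  bounded spread. Let
  \begin{align*}
    \pi_j=\P{Q_j\le q_j\mid Q_l:\ l<j,\ l\ne i},\qquad
    Y=\sum_{j\ne i}\pi_j,\qquad \mu=\sum_{j\ne i}q_j.
  \end{align*}
  Then $\E{Y}=\mu$. The terms $\ind{Q_j\le q_j}-\pi_j$ are martingale
  differences with second moments at most $q_j$, and so
  \begin{align}
    \label{eq:mart}
    \E{(N-Y)^2}\le\mu.
  \end{align}
  The largest value of $\pi_j$ is at least $q_j\ge\rho$. Applying
  Eq.~\eqref{eq:cond} to this value, within the subgroup
  $\{l\le j:l\ne i\}$, shows that $\pi_j$ has spread at most
  $\kappa'=(1-\rho)\kappa^*+\rho$. The same bound holds for the sum
  $Y$. By convexity, $K(\kappa')\le2-\rho$.

  Now apply Eq.~\eqref{eq:kant} under the probability measure
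  $\EA{X}=\E{AX}$, noting that $\EA{G/A}=\EA{1/A}=1$. We get
  \begin{align*}
    \E{GY}&=\EA{(G/A)\,Y}\le\sqrt{2(2-\rho)}\;\E{AY}
      \le(2-\rho/2)\,\E{AY},\\
    \mu&=\EA{(1/A)\,Y}\le2\,\E{AY},\\
    1&=\EA{(1/A)\,G}\le2\,\E{AG}.
  \end{align*}
  The first two lines give $\E{(2A-G)Y}\ge\rho\mu/4$. The third,
  together with $\E{A^2}\le2$ and $\E{G^2}\le2$, gives
  $\E{(2A-G)^2}\le8$. By Eq.~\eqref{eq:mart} and Cauchy--Schwarz,
  \begin{align*}
    \E{(2A-G)N}\ge\frac{\rho\mu}{4}-\sqrt{8\mu}.
  \end{align*}
  This is positive because $\mu\ge(n-1)\rho>128/\rho^2$, which proves
  Eq.~\eqref{eq:row}.

  Summing Eq.~\eqref{eq:row} over $i$ gives
  $\sum_{i<j}\Delta_{\{i,j\}}(q)>0$. Every pair is equally likely to
  be formed, so by Lemma~\ref{lem:test} the expected gain is positive
  for small $d$. The same argument shows that any set of more than
  $n_0$ customers contains a pair with $\Delta_{\{i,j\}}(q)>0$. A
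  maximal collection of disjoint such pairs therefore omits at most
  $n_0$ customers.

  \medskip\noindent\emph{Part 2.}
  Let $\Theta$ equal $\kappa$ with probability $1/(\kappa+1)$, and $1$
  otherwise. Then $\E{\Theta}=2\kappa/(\kappa+1)$ and
  $\E{\Theta^2}=\kappa$. Given $\Theta$, let $Z_1,\ldots,Z_n$ be
  independent bits, each with odds $\eps\Theta$ of being $1$. The odds
  of $Z_1=1$ given the other bits lie in $[\eps,\kappa\eps]$. So
  Lemma~\ref{lem:example} applies, and the copula of a pair does not
  depend on $n$. Letting $s\to0$ and then $\eps\to0$, we have
  $h_j/\eps^j\to\E{\Theta^j}$. By Eq.~\eqref{eq:example},
  \begin{align*}
    \frac{\Delta_{\{1,2\}}(h_1,h_1)}{h_2}\longrightarrow
    \frac{2\,\E{\Theta}^2}{\E{\Theta^2}}-1=\frac{2}{K(\kappa)}-1<0.
  \end{align*}
  Fix $s$ and $\eps$ for which the left side is negative. Since
  $\Delta_{\{1,2\}}(1,1)=1$, the copula of a pair has a balanced point
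  on the diagonal. Theorem~\ref{thm:balanced} gives a common marginal
  $F$, independent of $n$, for which the pair has $u^*=u^s$. Assign
  $F$ to all $n$ customers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shock}]
  Let $\gamma$ be the density of $\Theta$, let
  $\Gamma(y)=\P{\Theta\ge y}$, and let $r=\gamma/\Gamma$ be the hazard
  rate. The variable $X_i=\Theta+\xi_i$ has a positive continuous
  density. Choose $y_i$ with $\P{X_i\ge y_i}=q_i$, and put
  $D_i=y_i-\xi_i$ and $D=\max(D_1,D_2)$. The hazard rate of $X_i$ at
  $y_i$ is $r_i=\E{\gamma(D_i)}/\E{\Gamma(D_i)}$. We may assume that
  $r_1\ge r_2$.

  We have $C(q)=\E{\Gamma(D)}$. Since $\gamma$ is bounded and
  $D_1\ne D_2$ almost surely, we may differentiate under the
  expectation. The chain rule gives
  $q_i\partial_iC(q)=\E{\gamma(D)\ind{D=D_i}}/r_i$, and hence
  \begin{align*}
    \Delta(q)\ge\frac{\E{\gamma(D)}}{r_1}-\E{\Gamma(D)}
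    =\frac{\E{g(D)}}{r_1},
    \qquad\text{where }g=\Gamma\cdot(r-r_1).
  \end{align*}
  By the definition of $r_1$, we have $\E{g(D_1)}=0$. The function $r$
  is not constant, since it is positive and integrable near $-\infty$.
  As $D_1$ has a positive density, $g$ takes both signs. So there is a
  real $z$ with $r\le r_1$ on $(-\infty,z]$ and $r>r_1$ on
  $(z,\infty)$. On $(-\infty,z]$ the function $g$ is nondecreasing,
  because $-g$ is a product of two nonnegative nonincreasing
  functions.

  Condition on $D_2$, which is independent of $D_1$. If $D_2\le z$
  then $g(D)\ge g(D_1)$, so the conditional mean of $g(D)$ is
  nonnegative. If $D_2>z$, which has positive probability, then
  $g(D)>0$. Thus $\Delta(q)>0$, and Lemma~\ref{lem:test} gives
  $u^b>u^s$.
\end{proof}

\section{Conclusion}
Under our smoothness conditions, trust within a group of $k$ customers
is guaranteed to benefit the seller exactly up to odds ratio $k$. We
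end with two questions that remain open.

\subsection{Prescribed marginals}
Our negative examples choose the marginals after the copula, and the
resulting $\delta$ may be very small. For a fixed marginal, such as
the uniform one, bundling may withstand more dependence. What is the
threshold then, and how large is the seller's gain below it?

\subsection{Larger groups in large markets}
For pairs, a large market raises the threshold from $2$ to
$3+2\sqrt2$. What is the threshold when the seller may form groups of
up to $k$ customers? By Theorems~\ref{thm:groups}
and~\ref{thm:market} it is at least $\max\{k,3+2\sqrt2\}$.

\end{document}
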